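# Tight Communication Lower Bounds for Batch and Stochastic Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many bits the two blocks of a convex problem must exchange in order to solve it. No oracle model is assumed, and each block may compute anything from its own data. For least squares in $d$ variables with condition number $\kappa$, the answer is $d\min\{\sqrt\kappa,d\}$, even with randomization. For general convex functions at inverse polynomial accuracy, it is $d^2$. This closes the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987. It follows that the sublinear and linear rates of the alternating direction method of multipliers (ADMM) are essentially optimal among all methods that exchange about one vector per iteration. We obtain similar conclusions for stochastic methods and for multi-pass algorithms with limited memory. The main tool is a moment inequality for linear combinations of minors of a random matrix.

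## I. Introduction

Many learning problems can be written as
$$\min_{x,y}\ \Phi(x,y)\equiv\phi(x)+\psi(y)\quad:\quad Ax+By=c, \tag{1}$$
with $\phi$ and $\psi$ convex. The two terms may be a loss and a regularizer, or the losses on two parts of a data set. ADMM [1] handles them separately and passes a vector between them in each iteration. After $T$ iterations, its error is $O(1/T)$ on general convex problems [2]. On smooth, strongly convex consensus problems with condition number $\kappa$, a tuned version contracts by $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ per iteration [3].

These batch rates have served as the target for stochastic methods, in which $\phi$ is an average of $n$ losses and each iteration visits only one. Zhong and Kwok [4] proposed the stochastic average ADMM (SA-ADMM) to reach the $O(1/T)$ rate, and left the strongly convex case open. Linear rates for stochastic ADMM were obtained later, for example in [5]. Without the constraint, acceleration reduces the cost to $O(n+\sqrt{n\kappa})$ visits per digit of accuracy [6].

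It is natural to ask whether some other method with equally light iterations could be faster. The known answers restrict how a method may use the data. They assume a gradient or proximal oracle [7], [8], or require the iterates to lie in a prescribed span [9], [10]. The memory-query tradeoffs in [11], [12] are also oracle bounds. However, the owner of $\phi$ knows all of $\phi$, and could send a sketch, a compressed preconditioner, or any other summary.

Tsitsiklis and Luo [13] removed such restrictions by counting only the bits exchanged. For two Lipschitz convex functions on $[0,1]^d$, they showed that accuracy $\epsilon$ needs $\Omega(d\log\frac1\epsilon)$ bits and can be reached with $O(d^2\log\frac1\epsilon\log\frac d\epsilon)$ bits. Later work sharpened the dependence on the number of machines and on the precision [14], [15]. Quadratic lower bounds are known when a linear system must be solved exactly [16], or when the data are read only once [17]. To our knowledge, for interactive algorithms at accuracy $1/\mathrm{poly}(d)$, no published lower bound exceeds $d$ by more than logarithmic factors.

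We show that the quadratic upper bound is the correct one, and we find the dependence on the condition number. In the worst case, each of the $\sqrt\kappa$ iterations of an accelerated method accounts for $\Omega(d)$ unavoidable bits, until it becomes about as cheap to send the whole problem.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $U^*$ for the conjugate transpose of $U$. An optimal solution is $x^\star$, and the optimal value is $\Phi^\star$. Logarithms are natural unless a base is shown. The symbols $c_0,c_1,\dots$ denote positive absolute constants. Throughout, $d=4m$ exceeds an absolute constant, and $\mathbb R^d$ is identified with $\mathbb C^m\times\mathbb C^m$. Other dimensions follow by padding. A standard complex Gaussian vector or matrix has independent circularly symmetric entries of mean zero and variance one. A Haar matrix is uniformly distributed on the $m\times m$ unitary group.

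## II. Batch and Stochastic ADMM as Protocols

For lower bounds, it suffices to take the constraint in (1) to be $x=y$. One side knows $\phi$ and the other knows $\psi$.

A *$Q$-bit protocol* lets the two sides exchange at most $Q$ bits in total, over any number of rounds. They share an unlimited random string. Each message is an arbitrary measurable function of the sender's input, the earlier messages and the random string. The output $\hat x$ is determined by the messages and the random string.

We use only one property of protocols. Once the random string is fixed, the pairs of inputs are partitioned into at most $2^Q$ product sets, called *rectangles*, and the output is constant on each.

In batch ADMM, one side updates $x$, the other updates $y$, and both update the multiplier. With $w$-bit numbers, $T$ iterations therefore form an $O(Tdw)$-bit protocol. This remains true if the subproblems are linearized, sampled or solved exactly.

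Stochastic methods for $\min_x\frac1n\sum_{i=1}^n\ell_i(x)$ fit a related model. An *$S$-bit incremental method* keeps a shared state of $S$ bits, and an unlimited private memory for each sample. All of these are initialized independently of the losses. The method visits the samples according to a possibly random schedule that is also independent of the losses. On a visit to sample $i$, it updates the shared state and the $i$th private memory by an arbitrary randomized computation on these two objects and $\ell_i$. The output is read from the final shared state.

Uniform sampling, reshuffling and full passes are all allowed. For example, SA-ADMM keeps its iterates and running averages in the shared state, and its table of old points and gradients in the private memories.

## III. Determinantal Lower Bounds

The solution of a badly conditioned problem depends on long alternating products of the two sides' matrices. We will construct a test function that detects such a product but is almost uncorrelated with the output of every short protocol.

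### A. Construction

Give the two sides independent Haar matrices $U$ and $V$, and let $W=UV$. In our hard instances, one coordinate of the solution is a multiple of
$$s(W)=\sum_{l\in\mathbb Z}\alpha_l\,e_1^*W^le_1, \tag{2}$$
where the coefficients $\alpha_l$ decay slowly.

For an $m\times m$ matrix $G$, let $\Lambda_j(G)$ be the matrix of its minors $\det G_{IJ}$, indexed by sets $I,J$ of size $j$. The Cauchy–Binet formula gives $\Lambda_j(GH)=\Lambda_j(G)\Lambda_j(H)$. Our test function is
$$\chi_j(W)=\operatorname{tr}\Lambda_j(W)=\operatorname{tr}\big(\Lambda_j(U)\Lambda_j(V)\big). \tag{3}$$
Its correlation with $s(W)$ is exactly $\pm\alpha_j/m$. Its correlation with a rectangle is controlled by the following inequality, which is proved in Appendix A.

**Proposition 1.** *Let $q\ge1$ and $1\le j\le m$ be integers, and let $f(G)=\sum_{|I|=|J|=j}C_{IJ}\det G_{IJ}$ with arbitrary complex coefficients. If $G$ is standard complex Gaussian and $U$ is Haar, then*
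$$\big(\mathbb E|f(G)|^{2q}\big)^{1/q}\le q(q+1)\cdots(q+j-1)\,\|C\|_F^2, \tag{4}$$
$$\big(\mathbb E|f(U)|^{2q}\big)^{1/q}\le\Big(\frac{5(q+j)}m\Big)^j\|C\|_F^2. \tag{5}$$

Comparing the two correlations gives a lower bound for estimating (2). The proof is given in Appendix B.

**Proposition 2.** *Let $\frac12\le\lambda<1$. Suppose that $\sum_l|\alpha_l|\le1$, and that $\alpha_l\ge\lambda^l/(2d)$ for all $l\ge1$. If $Q\le d^2/10^5$, then the output $\hat s$ of any $Q$-bit protocol on $(U,V)$ satisfies*
$$\mathbb E|\hat s-s(UV)|^2\ \ge\ \frac{\lambda^{320Q/d}}{4d^8}.$$

### B. Discussion

Bounding the Fourier coefficients of rectangles by hypercontractivity is an established method. It was used by Raz [18] on the Boolean cube and by Klartag and Regev [19] on the sphere. The closest work in technique is that of Arunachalam, Girish and Lifshitz [20], who studied the trace of a product of unitary matrices using the inequalities of Ellis, Kindler, Lifshitz and Minzer [21]. The idea of transferring a Gaussian inequality to Haar measure by a coupling also appears in [21].

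The new ingredients here are the test function (3) and the inequality (4). For a general homogeneous holomorphic polynomial with the same degree and second moment as $f$, hypercontractivity [22] gives the factor $q^jj!$ in (4). With that factor, our argument would require $qj=O(d)$ and would prove only $\Omega(d)$ bits. The antisymmetry of determinants lowers the factor to at most $(q+j)^j$. We can then take $q$ of order $d$ for every $j$ up to a constant fraction of $d$, and obtain $\Omega(jd)$ bits.

### C. Complexity Analysis

We begin with least squares. Let $\mathcal L(d,k)$ be the class of systems $Mx=b$ in which $M\in\mathbb R^{d\times d}$ has all singular values in $[1/k,1]$ and $\|b\|\le1$. One side holds the first $d/2$ equations $(M_1,b_1)$, and the other holds the rest, $(M_2,b_2)$. The objective $\frac12\|Mx-b\|^2$ has condition number at most $\kappa=k^2$. Both theorems below are proved in Appendix C.

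**Theorem 1.** *Let $k\ge8$ and $0<\epsilon\le\frac13$. Suppose that, on every system in $\mathcal L(d,k)$, a $Q$-bit protocol achieves $\|M\hat x-b\|\le\epsilon$ with probability at least $1-\epsilon$. Then*
$$Q\ \ge\ c_0\,d\,\log\frac1\epsilon\cdot\min\Big\{k,\ \frac d{\log(d/\epsilon)}\Big\}.$$

**Remark 1.** This is tight up to factors logarithmic in $d$, $k$ and $1/\epsilon$. Accelerated gradient descent takes $O(k\log(k/\epsilon))$ iterations, and its tolerance to gradient errors [23] allows $O(\log(dk/\epsilon))$ bits per coordinate. Alternatively, one side can send its rounded equations using $O(d^2\log(dk/\epsilon))$ bits.

The next result is the analogue, for bits, of the classical lower bound for first-order methods. Here each block is strongly convex on its own.

**Theorem 2.** *Let $36\le\kappa\le d^2$. There are a number $\mu>0$ and a distribution on pairs of quadratics $(\phi,\psi)$ with the following properties. Both functions are $\mu$-strongly convex and $\kappa\mu$-smooth, and the minimizer of their sum has $\|x^\star\|\le1$. Every $Q$-bit protocol with $Q\le d^2/10^5$ satisfies*
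$$\mathbb E\|\hat x-x^\star\|^2\ \ge\ \frac1{4d^8}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{640Q/d}.$$

We give four consequences, with proofs in Appendix D. The first concerns the problem of Tsitsiklis and Luo.

**Corollary 1.** *Consider convex functions $\phi,\psi$ on $[0,1]^d$ that are 1-Lipschitz in the maximum norm. Minimizing $\phi+\psi$ to accuracy $d^{-3}$ requires $\Omega(d^2)$ bits if the protocol is deterministic or fails with probability at most $1/d$. It requires $\Omega(d^2/\log d)$ bits if the failure probability is at most $1/3$.*

The upper bound of [13] at this accuracy is $O(d^2\log^2d)$. The second consequence concerns sublinear rates. Its first part uses the error measure of [4], which combines objective value and infeasibility.

**Corollary 2.** *Let $1\le T\le c_1d/\log d$, and consider any $Td$-bit protocol for (1) with the constraint $x=y$.*

1. *There are 1-Lipschitz convex $\phi,\psi$ with $\|x^\star\|\le1$ such that, for every $\gamma\ge1$,*
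$$\mathbb E\big[\Phi(\hat x,\hat y)-\Phi^\star+\gamma\|\hat x-\hat y\|\big]\ge c_2/T.$$
2. *There are 1-smooth convex quadratics $\phi,\psi$ with $\|x^\star\|\le1$ such that $\mathbb E[\Phi(\hat x,\hat x)-\Phi^\star]\ge c_2/T^2$.*

These match the rates of batch ADMM and accelerated gradient descent, up to the word length. The third consequence bounds the number of passes over a data set. Oracle bounds cannot force many passes here, because one gradient query generically reveals a sample of a linear model.

**Corollary 3.** *Suppose that an algorithm with $S$ bits of memory makes $P$ sequential passes over the equations of a system in $\mathcal L(d,k)$, and that its final state determines an output with the guarantee in Theorem 1. Then $2PS$ is at least the bound in Theorem 1. In particular, when $k=d$ and $\epsilon=1/d$, it needs $\Omega(d^2/S)$ passes.*

Finally, we return to stochastic methods on strongly convex problems.

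**Corollary 4.** *Let $n\ge2$, $18n\le\kappa\le nd^2/2$ and $TS\le c_3nd^2$. For any $S$-bit incremental method that makes $T$ visits, there are $\mu>0$ and quadratics $\ell_1,\dots,\ell_n$, each $\mu$-strongly convex and $\kappa\mu$-smooth, such that $\|x^\star\|\le1$ and*
$$\mathbb E\|\hat x-x^\star\|^2\ \ge\ \frac1{8d^8}\exp\Big(-c_4\,\frac Sd\cdot\frac T{\sqrt{n\kappa}}\Big).$$

**Remark 2.** When the shared state consists of a few vectors, $S/d$ is of the order of the word length. In this range of parameters and at high accuracy, no use of the visited loss can then improve on $\sqrt{n\kappa}$ visits per digit by more than that factor. The corollary does not cover data-dependent sampling, and its hard losses are quadratics of high rank.

## IV. Conclusion

We showed that two-block convex optimization requires $d\min\{\sqrt\kappa,d\}$ bits of communication, up to logarithmic factors, and that least squares already requires this many. The known rates of splitting methods are therefore limited by the information passed between the blocks, however each block is processed. It remains open to remove the logarithmic gaps, and to extend the bound for incremental methods to data-dependent sampling.

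## Appendix A: Proof of Proposition 1

We first record a Gaussian moment bound, proved by the usual heat-flow argument.

**Lemma 1.** *Let $a$ be a complex vector, $L$ a complex matrix, $g$ a standard complex Gaussian vector, and $q\ge1$ an integer. Then*
$$\big(\mathbb E\|a+Lg\|^{2q}\big)^{1/q}\le\|a\|^2+\|L\|_F^2+(q-1)\|L\|^2.$$

*Proof.* Equality holds if $q=1$ or $L=0$, so assume otherwise. Put
$$K=\|L\|_F^2+(q-1)\|L\|^2,\qquad F(\xi)=\|a+L\xi\|^{2q},\qquad h(t)=\mathbb EF(\sqrt t\,g).$$
With $z=a+L\xi$, differentiation gives
$$\sum_i\frac{\partial^2F}{\partial\xi_i\,\partial\bar\xi_i}=q\|z\|^{2q-2}\|L\|_F^2+q(q-1)\|z\|^{2q-4}\|L^*z\|^2\le qK\|z\|^{2q-2}.$$
By the heat equation, $h'(t)$ is the expectation of the left side at $\xi=\sqrt t\,g$. Jensen's inequality then gives $h'\le qKh^{1-1/q}$. Since $h(t)>0$ for $t>0$, we have $(h^{1/q})'\le K$. Integrating over $[0,1]$ proves the lemma. ∎

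**Proof of (4).** For an alternating $p$-linear form $\omega$ on $\mathbb C^m$, define
$$\|\omega\|^2=\sum_{t_1<\dots<t_p}|\omega(e_{t_1},\dots,e_{t_p})|^2.$$
A 0-form is a scalar. By Cauchy–Binet, this norm is invariant under unitary changes of basis. For $p\ge1$, let $\iota_u\omega=\omega(u,\cdot,\dots,\cdot)$. Then
$$\sum_{t=1}^m\|\iota_{e_t}\omega\|^2=p\|\omega\|^2,\qquad\|\iota_u\omega\|\le\|u\|\,\|\omega\|. \tag{6}$$
The identity holds because each coefficient of $\omega$ is counted $p$ times. For the inequality, unitary invariance and scaling reduce to $u=e_1$. In that case, the nonzero coefficients of $\iota_u\omega$ are a subcollection of those of $\omega$.

Set $w_0=1$ and $w_{p+1}=(q+p)w_p$. Let $g_1,\dots,g_r$ be independent standard complex Gaussian vectors in $\mathbb C^m$. For each $I\subseteq\{1,\dots,r\}$, let $\omega_I$ be an alternating $|I|$-linear form, and let $g_I$ list the vectors $g_i$, $i\in I$, in increasing order of $i$. We claim that
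$$\mathbb E\Big|\sum_I\omega_I(g_I)\Big|^{2q}\le\Big(\sum_Iw_{|I|}\|\omega_I\|^2\Big)^q. \tag{7}$$

We use induction on $r$. The case $r=0$ is trivial. For $r\ge1$, the sum on the left equals
$$\sum_{I\subseteq\{2,\dots,r\}}\big(\omega_I+\iota_{g_1}\omega_{I\cup\{1\}}\big)(g_I).$$
Condition on $g_1$ and apply the induction hypothesis. The conditional moment is at most $\|a+Lg_1\|^{2q}$, where
$$a=\big(\sqrt{w_{|I|}}\,\omega_I\big)_I,\qquad Lu=\big(\sqrt{w_{|I|}}\,\iota_u\omega_{I\cup\{1\}}\big)_I,$$
and $I$ now ranges over subsets of $\{2,\dots,r\}$. By (6),
$$\|L\|_F^2=\sum_I(|I|+1)\,w_{|I|}\|\omega_{I\cup\{1\}}\|^2,\qquad\|L\|^2\le\sum_Iw_{|I|}\|\omega_{I\cup\{1\}}\|^2.$$
Lemma 1 therefore yields
$$\big(\mathbb E\|a+Lg_1\|^{2q}\big)^{1/q}\le\sum_Iw_{|I|}\|\omega_I\|^2+\sum_I(q+|I|)\,w_{|I|}\|\omega_{I\cup\{1\}}\|^2.$$
Since $(q+|I|)w_{|I|}=w_{|I|+1}$, this proves (7).

Now let the $g_i$ be the rows of $G$. For $|I|=j$, let $\omega_I$ have coefficients $(C_{IJ})_J$, and let all other forms be zero. Then (7) becomes (4).

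**Proof of (5).** Write the polar decomposition as $G=UH$, with $H=(G^*G)^{1/2}$. The law of $G$ is invariant under multiplication by unitary matrices on either side. Left invariance shows that $U$ is Haar and independent of $H$. Right invariance shows that the law of $H$ is invariant under unitary conjugation.

The representation $\Lambda_j$ of the unitary group is irreducible [24]. By Schur's lemma, $\mathbb E\Lambda_j(H)$ is a scalar $\eta$ times the identity. Hence
$$\mathbb E[f(G)\mid U]=\eta f(U). \tag{8}$$

The normalized trace of $\Lambda_j(H)$ is the average of all products of $j$ eigenvalues of $H$. By the arithmetic–geometric mean inequality, it is at least $|\det G|^{j/m}$. Jensen's inequality gives
$$\eta^2\ge\exp\Big(\frac jm\,\mathbb E\log|\det G|^2\Big).$$
By Gram–Schmidt, $|\det G|^2$ is a product of Gamma variables with shapes $1,\dots,m$ and scale one. The expected logarithm of the $i$th is $\sum_{t<i}1/t$ minus Euler's constant, which is at least $\log i-0.58$. Thus
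$$\mathbb E\log|\det G|^2\ge\log m!-0.58m\ge m\log(m/5),$$
and $\eta^2\ge(m/5)^j$.

Finally, (8) and the conditional Jensen inequality give $\eta^{2q}\,\mathbb E|f(U)|^{2q}\le\mathbb E|f(G)|^{2q}$. Together with (4), this proves (5). ∎

## Appendix B: Proof of Proposition 2

**Lemma 2.** *Let $1\le j\le d/160$. If a $Q$-bit protocol has output $|\hat s|\le1$, then*
$$\big|\mathbb E\big[\hat s\,\overline{\chi_j(UV)}\big]\big|\le2^{160Q/d}\,4^{-j}.$$

*Proof.* It suffices to prove this for each fixed random string. Take $q=\lfloor m/40\rfloor$. Then $2q\ge d/160$ and $5(q+j)/m\le1/4$.

For a measurable set $\mathcal A$ of unitary matrices, put $\widehat{\mathcal A}=\mathbb E[1_{\mathcal A}(U)\Lambda_j(U)]$. Let $f$ be as in Proposition 1, with $\|C\|_F=1$. Hölder's inequality and (5) give
$$\big|\mathbb E[1_{\mathcal A}(U)f(U)]\big|\le\Pr(\mathcal A)^{1-1/(2q)}\,2^{-j}.$$
The supremum of the left side over $C$ is $\|\widehat{\mathcal A}\|_F$. For a rectangle $\mathcal R=\mathcal A\times\mathcal B$, independence and (3) therefore give
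$$\big|\mathbb E[1_{\mathcal R}\,\chi_j(UV)]\big|=\big|\operatorname{tr}(\widehat{\mathcal A}\widehat{\mathcal B})\big|\le\|\widehat{\mathcal A}\|_F\|\widehat{\mathcal B}\|_F\le\Pr(\mathcal R)^{1-1/(2q)}\,4^{-j}.$$
The protocol has at most $2^Q$ rectangles, and their probabilities sum to one. By concavity,
$$\sum_{\mathcal R}\Pr(\mathcal R)^{1-1/(2q)}\le2^{Q/(2q)}\le2^{160Q/d}.$$
The lemma follows because $\hat s$ is constant on each rectangle. ∎

**Lemma 3.** *If $W$ is Haar and $1\le j\le m$, then*
$$\mathbb E|\chi_j(W)|^2=1,\qquad\mathbb E\big[s(W)\overline{\chi_j(W)}\big]=(-1)^{j-1}\alpha_j/m.$$

*Proof.* We use two classical facts about the Schur polynomials $\mathsf s_\nu$, evaluated at the eigenvalues of $W$ [24], [25]. First, they are orthonormal under Haar measure as $\nu$ ranges over partitions with at most $m$ parts. Second,
$$\operatorname{tr}W^j=\sum_{r=0}^{j-1}(-1)^r\,\mathsf s_{(j-r,1^r)}(W).$$
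Since $\chi_j=\mathsf s_{(1^j)}$, these give $\mathbb E|\chi_j|^2=1$ and $\mathbb E[\operatorname{tr}(W^j)\overline{\chi_j}]=(-1)^{j-1}$.

For $l\ne j$, invariance under $W\mapsto e^{i\theta}W$ gives $\mathbb E[\operatorname{tr}(W^l)\overline{\chi_j}]=0$. Invariance under conjugation by permutation matrices gives $\mathbb E[e_1^*W^le_1\,\overline{\chi_j}]=\frac1m\mathbb E[\operatorname{tr}(W^l)\overline{\chi_j}]$. Summing the absolutely convergent series (2) completes the proof. ∎

We now prove the proposition. Since $|s(W)|\le1$, projecting $\hat s$ onto the unit disc does not increase its error. We may thus assume $|\hat s|\le1$. Choose
$$j=\lceil160Q/d+2\log_2d\rceil.$$
As $Q\le d^2/10^5$ and $d$ is large, we have $j\le d/160$. The product $W=UV$ is Haar, so Lemmas 2 and 3 give
$$\big|\mathbb E[\hat s\,\overline{\chi_j}]\big|\le\frac{2^{-j}}{d^2}\le\frac{\lambda^j}{d^2},\qquad\big|\mathbb E[s\,\overline{\chi_j}]\big|=\frac{\alpha_j}m\ge\frac{2\lambda^j}{d^2}.$$
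By the Cauchy–Schwarz inequality and $\lambda\ge\frac12$,
$$\big(\mathbb E|\hat s-s|^2\big)^{1/2}\ge\frac{\lambda^j}{d^2}\ge\frac{\lambda^{160Q/d}}{2d^4}.$$
Squaring gives the result. ∎

## Appendix C: Proofs of the Theorems

**Proof of Theorem 1.** We may assume $k\le d$. Indeed, replacing a larger $k$ by $d$ shrinks the class and leaves the claimed bound unchanged.

*The instance.* Let $\sigma=1-2/k$ and $\lambda=\sigma^2$. Since $k\ge8$,
$$\lambda\ge\tfrac12,\qquad\lambda\ge e^{-6/k},\qquad2/k\le1-\lambda\le4/k.$$
For $x=(u,v)$, take
$$M=\frac12\begin{pmatrix}I&-\sigma U\\-\sigma V&I\end{pmatrix},\qquad b=\begin{pmatrix}e_1\\0\end{pmatrix}.$$
The matrix $2M$ is the identity minus $\sigma$ times a unitary matrix. Hence the singular values of $M$ lie in $[1/k,1]$. Viewed as a real system, the instance belongs to $\mathcal L(d,k)$. Its first half depends only on $U$, and its second half only on $V$.

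The solution has $u^\star=2(I-\lambda W)^{-1}e_1$. Thus $\frac{1-\lambda}2u_1^\star$ has the form (2), with $\alpha_l=(1-\lambda)\lambda^l$ for $l\ge0$ and $\alpha_l=0$ for $l<0$. These coefficients satisfy the assumptions of Proposition 2. Any point $x=(u,v)$ gives an estimate $\hat s=\frac{1-\lambda}2u_1$ with
$$|\hat s-s|\le\tfrac2k\|x-x^\star\|\le2\|Mx-b\|. \tag{9}$$

*Iterative refinement.* The two sides maintain a common point $x$ and a common number $r$ with $\|b-Mx\|\le r$. They start from $x=0$ and $r=1$.

In one stage, they run the given protocol with fresh randomness on the system $Mz=(b-Mx)/r$. This system is in $\mathcal L(d,k)$, and each side can form its own half. Given the output $\hat z$, each side sends one bit stating whether its half of the residual has norm at most $\epsilon$. If both say yes, they set
$$x\leftarrow x+r\hat z,\qquad r\leftarrow\sqrt2\,\epsilon r.$$
Otherwise they change nothing. In either case, $\|b-Mx\|\le r$ still holds.

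Conditional on the inputs and all earlier stages, the update is accepted with probability at least $1-\epsilon$. Each stage therefore multiplies $\mathbb Er^2$ by at most $2\epsilon^2+\epsilon\le\sqrt\epsilon$, where we used $\epsilon\le\frac13$. Run
$$R=\Big\lceil\frac{40\log d}{\log(1/\epsilon)}\Big\rceil\le\frac{40\log(d/\epsilon)}{\log(1/\epsilon)}$$
stages. This uses $Q'=R(Q+2)$ bits, and (9) gives $\mathbb E|\hat s-s|^2\le4\epsilon^{R/2}$.

*The two cases.* If $Q'>d^2/10^5$, then
$$Q+2\ge\frac{d^2\log(1/\epsilon)}{4\cdot10^6\,\log(d/\epsilon)}. \tag{10}$$
Otherwise, Proposition 2 gives $4\epsilon^{R/2}\ge e^{-1920Q'/(dk)}/(4d^8)$. Taking logarithms,
$$\frac R2\log\frac1\epsilon\le10\log d+\frac{1920\,R(Q+2)}{dk}.$$
Our choice of $R$ ensures $10\log d\le\frac R4\log\frac1\epsilon$, so
$$Q+2\ge\frac{dk\log(1/\epsilon)}{7680}. \tag{11}$$
For large $d$, the right sides of (10) and (11) exceed 4 for all allowed $k$ and $\epsilon$. The additive 2 can thus be absorbed into $c_0$. ∎

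**Proof of Theorem 2.** Set
$$\sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\lambda=\sigma^2,\qquad\tau=\frac{\kappa-1}{\kappa+1},\qquad a=\frac{1-\lambda}{1+\lambda}.$$
Then $\lambda\ge\frac12$, $\tau^2=4\lambda/(1+\lambda)^2$, and $a=2\sqrt\kappa/(\kappa+1)\ge1/d$. For $x=(u,v)$, define
$$\phi(x)=\tfrac12\|x\|^2-\tau\operatorname{Re}(u^*Uv)-a^2\operatorname{Re}u_1,\qquad\psi(x)=\tfrac12\|x\|^2-\tau\operatorname{Re}(v^*Vu).$$
Both Hessians have eigenvalues $1\pm\tau$. We take $\mu=1-\tau$, so that $\kappa\mu=1+\tau$.

The minimizer of $\phi+\psi$ satisfies
$$2u-\tau(U+V^*)v=a^2e_1,\qquad2v=\tau(U^*+V)u.$$
Since $(U+V^*)(U^*+V)=2I+W+W^*$, eliminating $v$ gives
$$\frac2{(1+\lambda)^2}(I-\lambda W)(I-\lambda W^*)\,u=a^2e_1.$$
Expanding the two inverses as geometric series, we obtain
$$u^\star=\frac a2\sum_{l\in\mathbb Z}\lambda^{|l|}W^le_1.$$
The coefficients sum to $\frac12$. Hence $\|v^\star\|\le\|u^\star\|\le\frac12$, and $\|x^\star\|\le1$. Moreover, $u_1^\star$ has the form (2), with $\alpha_l\ge\lambda^l/(2d)$ for $l\ge1$. Applying Proposition 2 to the estimate $\hat u_1$ proves the theorem. ∎

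## Appendix D: Proofs of the Corollaries

**Corollary 1.** Take a system in $\mathcal L(d,d)$. For $z\in[0,1]^d$, put $x(z)=d(2z-\mathbf 1)$ and
$$\phi(z)=\frac{\|M_1x(z)-b_1\|}{2d^{3/2}},\qquad\psi(z)=\frac{\|M_2x(z)-b_2\|}{2d^{3/2}}.$$
These functions are convex and 1-Lipschitz in the maximum norm. Since $\|M^{-1}b\|\le d$, their sum has minimum zero on the cube. A point of value at most $d^{-3}$ gives a residual of norm at most $2d^{-3/2}\le1/d$. Theorem 1, with $\epsilon=1/d$ and with $\epsilon=1/3$, gives the two claims. ∎

**Corollary 2.** Let $k=\max\{8,2/c_0\}\,T$, and choose $c_1$ so that $k\le d/\log(3d)$. By Theorem 1, no $Td$-bit protocol achieves residual $\frac13$ with probability $\frac23$ on all of $\mathcal L(d,k)$.

For the first part, associate with each such system the functions
$$\phi(x)=\|M_1x-b_1/k\|,\qquad\psi(y)=\|M_2y-b_2/k\|.$$
They are 1-Lipschitz, with $\Phi^\star=0$ and $\|x^\star\|\le1$. Also,
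$$\Phi(\hat x,\hat y)+\|\hat x-\hat y\|\ge\Phi(\hat x,\hat x)\ge\|M\hat x-b/k\|.$$
Suppose that the left side had expectation at most $1/(9k)$ on every system. By Markov's inequality, $k\hat x$ would then have residual at most $\frac13$ with probability at least $\frac23$, a contradiction.

For the second part, replace each of the two functions by half its square, so that $\Phi(x,x)=\frac12\|Mx-b/k\|^2$. An expected error of at most $1/(54k^2)$ on every system leads to the same contradiction. ∎

**Corollary 3.** Each side runs the algorithm on its own equations and then sends the memory contents to the other. This simulates $P$ passes with $2PS$ bits, and the last message determines the output. Theorem 1 applies. ∎

**Corollary 4.** Draw $(\phi,\psi)$ from Theorem 2 with condition number $\kappa'=2\kappa/n$, and let $\rho(x)=\frac\mu2\|x\|^2$. Let $i_1,i_2$ be the two indices with the fewest expected visits under the schedule. Define
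$$\ell_{i_1}=\rho+\tfrac n2(\phi-\rho),\qquad\ell_{i_2}=\rho+\tfrac n2(\psi-\rho),\qquad\ell_i=\rho\quad\text{for all other }i.$$
The average loss is $(\phi+\psi)/2$. All Hessian eigenvalues lie between $\mu$ and $\mu(1+\frac n2(\kappa'-1))\le\kappa\mu$.

The indices $i_1,i_2$ receive at most $2T/n$ visits in total in expectation. With probability at least $\frac12$, they receive at most $4T/n$. Fix any schedule with this property. Doing so does not change the distribution of $(\phi,\psi)$.

The two sides simulate the method as follows. On a visit to $i_1$ or $i_2$, the owner of that loss performs the update and sends the new shared state. Both sides simulate all other visits with their shared randomness, without communication. This is a protocol with at most $4TS/n$ bits, which is at most $d^2/10^5$ when $c_3$ is small enough.

Apply Theorem 2 and average over the schedule. Since $\log\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\le3/\sqrt{\kappa'}$,
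$$\mathbb E\|\hat x-x^\star\|^2\ge\frac1{8d^8}\exp\Big(-\frac{7680\,TS}{d\sqrt{2n\kappa}}\Big).$$
This holds on average over $(\phi,\psi)$, and hence for at least one instance. ∎
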